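# A Learning-Rate Barrier for Multiple Generalized Minor Component Extraction From Nearly Orthogonal Starts

Claude

*Autonomous unpublished manuscript*

**ABSTRACT** The generalized Douglas algorithm of Li *et al.* extracts $m$ generalized minor components by inflating the input matrix with a constant $\tau$. Its convergence condition requires a learning rate of order $1/(m\tau)$, as if all weight vectors could point in one direction. This paper shows that they can do so even when their initial directions are arbitrarily close to orthogonal. We study the deterministic algorithm with simultaneous updates, for any positive definite pencil with distinct eigenvalues and any $\tau$ above the largest one. For large $m$, the learning-rate threshold for convergence from almost every nearly orthogonal start in the unit ball has exact order $1/(m\tau)$. If the dimension exceeds $5000m$, the threshold lies between $8/(27m\tau)$ and $1/((m-1)\tau)$. The obstruction comes from the initial lengths. If $\tau$ is at least five times the largest eigenvalue, a rate of order $1/(\tau\log^2m)$ suffices for almost every well-conditioned start whose lengths are sufficiently close to one.

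**INDEX TERMS** Generalized minor component analysis, deterministic discrete time method, learning rate, self-stabilizing property, lower bound.

## I. INTRODUCTION

The generalized minor components (GMCs) of two signals are the eigenvectors belonging to the smallest eigenvalues of their autocorrelation pencil. They are used in beamforming, spectral estimation and dimension reduction. Hebbian rules compute them without explicit orthogonalization. When many components are wanted, the usefulness of such a rule depends on how quickly its learning rate must decrease with their number $m$.

Li *et al.* [1] extended the self-stabilizing rule of Douglas, Kung and Amari [2] to pencils and called the result the GDM algorithm. To obtain several components, they add a rank-one term of size $\tau$ for each earlier weight vector, a technique known as inflation [3]. Using the deterministic discrete time (DDT) method [4], they state the convergence condition [1, Thm. 7]

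$$\eta[\lambda_1+(m-1)\tau]\le 0.2, \tag{1}$$

where $\eta$ is the learning rate and $\lambda_1$ is the largest eigenvalue.

Later work treats related triangular iterations. Gao, Li and Lu [5] prove almost-everywhere convergence of an orthogonalization-free method for step sizes of order $4^{-m}$. Gemp *et al.* [6] use decreasing step sizes, and Liao, Su and Kyrillidis [7] assume a contracting inner solver. These are sufficient conditions. We know of no earlier result that decides whether the factor $m-1$ in (1) is needed for well-separated initial directions.

That factor comes from bounding the inflation matrix as though its rank-one terms were all parallel. For orthogonal vectors the matrix has norm only $\tau$. The desired limit is orthogonal, and inflation repels each vector from its predecessors. It is therefore natural to expect that a nearly orthogonal start removes the factor.

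We show that it does not. A short weight vector hardly turns until it has grown, so its initial length sets a delay. In our construction, the first vector visits a sequence of eigenvectors. At each of them, one more vector finishes growing and then travels with the first. Finally they all point in one direction. For large $m$, this proves that the order $1/(m\tau)$ is optimal for every positive definite pencil with distinct eigenvalues, every $\tau>\lambda_1$ and every positive orthogonality tolerance.

Two convergence results complement the construction. For almost every start in the unit ball, the constant $0.2$ can be replaced by $8/27$. For $\tau\ge5\lambda_1$ and almost every well-conditioned, nearly normalized start, the factor $m$ can be replaced by $O(\log^2m)$. Thus self-stabilization is no substitute for normalizing the initial vectors.

Section II fixes the model, and Section III studies a single vector. Sections IV and V construct coalescence and blow-up. Section VI proves convergence and determines the order of the threshold. Section VII treats normalized starts, and Section VIII concludes.

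## II. NOTATION AND PRELIMINARIES

### A. NOTATION

The matrices $R_x,R_y\in\mathbb R^{n\times n}$ are symmetric positive definite. The pencil $(R_y,R_x)$ has eigenvalues $\lambda_1>\dots>\lambda_n>0$. Throughout, $2\le m\le n$, $\tau>\lambda_1$ and

$$h=\eta\tau.$$

The Euclidean norm is $|\cdot|$, the spectral norm is $\|\cdot\|$, and $\angle$ denotes the angle in $[0,\pi]$ between two vectors.

### B. FORMULATIONS RELATED TO MULTIPLE EXTRACTION

We study the DDT system [1, eq. (37)], in which all $m$ vectors are updated at every step. Replace each weight vector $w$ by $R_x^{1/2}w$, and put $A=R_x^{-1/2}R_yR_x^{-1/2}$. Lengths and angles below therefore refer to the $R_x$ inner product of the original variables. Let $v_i$ be a unit eigenvector of $A$ for $\lambda_i$.

With $s_{j,k}=|w_{j,k}|^2$ and $u_{j,k}=w_{j,k}/|w_{j,k}|$, the system is

$$w_{j,k+1}=F_{B_{j,k}}(w_{j,k}),\qquad B_{j,k}=\eta A+h\sum_{i<j}u_{i,k}u_{i,k}^T, \tag{2}$$

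where $F_B(w)=(1+w^TBw)w-|w|^4Bw$. The iterates are rational functions of the start and are not identically zero. Hence the starts for which some iterate vanishes form a null set, which we disregard.

For one step, write $w=\sqrt s\,u$ with $|u|=1$, and put

$$\rho=u^TBu,\qquad g=Bu-\rho u,\qquad \gamma=\frac{s^2}{1+\rho s}.$$

Then $g\perp u$ and

$$F_B(w)=\sqrt s\,\big[(1+\rho s(1-s))u-s^2g\big]=(1+\rho s)(I-\gamma B)w. \tag{3}$$

The new squared length is

$$s'=s\big[(1+\rho s(1-s))^2+s^4|g|^2\big]. \tag{4}$$

*Definition 1:* A run *succeeds* if $w_{j,k}\to\pm v_{n+1-j}$ for every $j$. It *blows up* if, for some $j$ and $k$,

$$\eta\lambda_ns_{j,k}(s_{j,k}-1)>3. \tag{5}$$

Since $\rho\ge\eta\lambda_n$, equation (4) shows that after (5) the length of $w_j$ at least doubles at every step.

*Definition 2:* Let $U_0=[u_{1,0},\dots,u_{m,0}]$. A start is *$\varepsilon$-orthogonal* if $\|U_0^TU_0-I\|<\varepsilon$ and $0<s_{j,0}\le1$ for all $j$. The threshold $\eta^*(\varepsilon)$ is the supremum of those $\eta_0$ such that, for every $\eta\in(0,\eta_0]$, almost every $\varepsilon$-orthogonal start succeeds.

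## III. SELF-STABILIZING ANALYSIS

The matrices in (2) change with time, so we need length estimates that hold step by step.

*Theorem 1:* Let $B\succeq0$.

(a) If $\|B\|\le8/27$ and $0<s\le3/2$, then $\min(s,1/2)\le s'\le3/2$.

(b) If $\rho\le1.1$, $|g|^2\le\rho/100$ and $s\in[1/2,6/5]$, then $s'\in[1/2,6/5]$ and $1+\rho s(1-s)\ge0.73$.

(c) If $\|B\|\le\sigma\le1/5$ and $|s-1|\le\sigma$, then $|s'-1|\le\sigma$.

*Proof:* By (4), $s'\ge s$ whenever $s\le1$. If $\|B\|\le\beta$, then $|g|^2\le\rho(\beta-\rho)$, and (4) gives

$$s'\le s+\rho s^2[\beta s^3-2(s-1)]\qquad(s\ge1). \tag{6}$$

(a) Take $\beta=8/27$. For $s\le1$, we have $s'\le(1+\beta/4)^2+\beta^2/4<3/2$. For $1\le s\le3/2$, we have $s'\ge(7/9)^2>1/2$. The bracket in (6) equals $\frac8{27}(\frac32-s)^2(s+3)$, so

$$s'-s\le\tfrac89(\tfrac32-s)^2\le\tfrac32-s.$$

(b) For $s=1-t\le1$,

$$\sqrt s\,(1+\rho st)\le(1-t/2)(1+1.1t(1-t))\le1+0.6t-1.1t^2\le1.082.$$

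Thus $s'\le1.082^2+0.011<6/5$.

For $s\ge1$, the number $1+\rho s(1-s)$ lies in $[0.736,1]$. Hence $s'>1/2$ and $s'\le s[1+\rho(1.021-s)]$. The last expression is at most $s$ if $s\ge1.021$, and is less than $1.05$ otherwise.

(c) For fixed $\rho$ and $g$, the right side of (4) increases with $s\in(0,6/5]$, because $1+3\rho s-5\rho s^2>0$. It therefore suffices to check the endpoints. At $s=1-\sigma$ we have $s'\ge s$. At $s=1+\sigma$, the bracket in (6) with $\beta=\sigma$ is $\sigma(s^3-2)<0$. ∎

The next theorem supplies the delay. A vector can be made to reach a prescribed state at a late time, with an initial direction that hardly depends on what happened long before that time.

*Theorem 2:* Fix $A$, $\eta$ with $\eta\lambda_1<1$, and $\bar s\in(0,1)$. Let $\mathcal V$ be an $A$-invariant subspace, let $v\in\mathcal V$, and let $\alpha\ge0$. For each positive integer $T$, suppose that a time $k_T$, a vector $y_T$ with $|y_T|^2=\bar s$, and matrices $\eta\lambda_nI\preceq B_k\preceq2I$ for $0\le k<k_T$ are given. Assume that, as $T\to\infty$,

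$$k_T\to\infty,\qquad \operatorname{dist}(y_T,\mathcal V)\to0,\qquad B_{k_T-l}\to\eta A+\alpha vv^T\ \text{ for each fixed }l\ge1.$$

Then $w_{k+1}=F_{B_k}(w_k)$ has solutions with $0<|w_k|<1$ and $w_{k_T}=y_T$ such that $\operatorname{dist}(w_0/|w_0|,\mathcal V)\to0$.

*Proof:* If $|w|=1>|y|$, then $w^T(F_B(w)-y)=1-w^Ty>0$. By Brouwer's theorem, $F_B(w)=y$ has a solution in the open unit ball, and it is nonzero if $y\ne0$. Choose successive preimages $x_0=y_T,x_1,\dots,x_{k_T}$. Put $w_{k_T-l}=x_l$ and $q_l=|x_l|^2$.

By (4), $q_l\le\bar s$ and $q_{l-1}-q_l\ge cq_l^2$, where $c=2\eta\lambda_n(1-\bar s)$. Consequently,

$$q_l\le(cl)^{-1/2},\qquad \sum_{i>l}q_i^2\le q_l/c.$$

By (3), $\angle(x_i,x_{i-1})\le2q_i^2$. Hence, uniformly in $T$,

$$\angle(w_0,x_l)\le2c^{-3/2}l^{-1/2}. \tag{7}$$

Now fix $l$, and let $P$ be the orthogonal projector onto $\mathcal V^\perp$. As $T\to\infty$,

$$Px_{l-1}=\big[(1+x_l^TB_{k_T-l}x_l)I-q_l^2\eta A\big]Px_l+o(1).$$

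The matrix in brackets is at least $(1-\eta\lambda_1)I$. Induction on $l$ gives $Px_l\to0$. Moreover, $|x_l|\ge5^{-l}\sqrt{\bar s}$, so the direction of $x_l$ approaches $\mathcal V$. Combine this with (7), letting first $T$ and then $l$ tend to infinity. ∎

## IV. COALESCENCE OF THE WEIGHT VECTORS

In this section, nearly orthogonal vectors are brought into a common direction. The learning rate may be arbitrarily small. The proof computes lengths forward in time and directions backward, in the spirit of the Lyapunov–Perron method.

*Theorem 3:* Let $p\ge2$, $h\le1/100$ and $(p-1)h\le1$. Let $f_1,\dots,f_{p+1}$ be unit eigenvectors of $A$ with eigenvalues $\mu_1>\dots>\mu_{p+1}$, and suppose that

$$\Delta:=\mu_1-\mu_{p+1}\le\tau/5000.$$

There are starts for $w_1,\dots,w_p$ in the open unit ball, indexed by $T$, and times $k_T\to\infty$, such that as $T\to\infty$,

$$|f_j^Tu_{j,0}|\to1,\qquad u_{j,k_T+l}\to f_{p+1} \tag{8}$$

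for every $j\le p$ and every fixed integer $l$.

*Proof:* Put $\mathcal E=\operatorname{span}(f_1,\dots,f_{p+1})$, $t_j=T^{2j-1}$, $k_T=t_{p+1}$ and $K=2k_T$.

*Step 1: The first vector.* Write $e_k=u_{1,k}$. Choose $s_{1,0}=1/2$, and choose $e_0\in\mathcal E$ with positive coordinates satisfying

$$f_{i+1}^Te_0/f_i^Te_0=\exp(-T^{2i}),\qquad 1\le i\le p.$$

Since $\|\eta A\|\le1/100$, Theorem 1(b) gives $s_{1,k}\in[1/2,6/5]$ for all $k$. By (3), the coordinates remain positive, and at each step the logarithm of the $i$th ratio increases by

$$\log\frac{1-\gamma\eta\mu_{i+1}}{1-\gamma\eta\mu_i}.$$

This increment lies between two positive constants independent of $T$ and $k$. At time $t_j+l$, the $i$th ratio therefore tends to infinity for $i<j$ and to zero for $i\ge j$. Thus, for each fixed $l$,

$$e_0\to f_1,\qquad e_{t_j+l}\to f_j\quad(1\le j\le p+1). \tag{9}$$

*Step 2: Moving caps.* Put $\theta_k=e_k^TAe_k$ and $r_k=|(A-\theta_kI)e_k|$, so that $0<r_k\le\Delta$. By (3), $\angle(e_k,e_{k+1})\le1.44\eta r_k/0.73\le2\eta r_k$. Define

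$$\phi_k=\frac{100}{\tau}\sup_{l\ge0}\,(1+h/20)^{-l}r_{k+l}.$$

Then

$$0<\phi_k\le\frac1{50},\qquad \eta r_k\le\frac{h\phi_k}{100},\qquad \phi_{k+1}\le\Big(1+\frac h{20}\Big)\phi_k. \tag{10}$$

Let $\mathcal C_k$ be the set of unit vectors in $\mathcal E$ within angle $\phi_k$ of $e_k$. By (9) and the geometric weights, $\phi_{t_j+l}\to0$. Hence $\mathcal C_{t_j+l}$ shrinks to $f_j$ for each fixed $l$.

We construct $w_2,\dots,w_p$ in order, so that

$$|f_j^Tu_{j,0}|\to1,\qquad u_{j,k}\in\mathcal C_k\quad(t_j\le k\le K). \tag{11}$$

This implies (8). Suppose that the vectors with index less than $j$ have been constructed. They determine $B_{j,k}$ and are unaffected by the choice of $w_j$.

*Step 3: The interval $[t_j,K]$.* Put $\alpha=(j-1)h\in[h,1]$. For $k$ in this interval, any $u\in\mathcal C_k$ makes an angle of at most $1/25$ with each earlier direction. With $B=B_{j,k}$, it follows that

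$$0.99\alpha\le\rho\le1.01,\qquad |g|\le\eta\Delta+\alpha/25\le\alpha/20.$$

In particular, $|g|^2\le\rho/100$.

Take any trial sequence $(u_k)\in\prod_{k=t_j}^K\mathcal C_k$. Set $s_{t_j}=1/2$, and compute $s_{k+1}$ from $s_k$, $u_k$ and $B_{j,k}$ by (4). Theorem 1(b) gives $s_k\in[1/2,6/5]$, so $\nu_k:=\sqrt{s_{k+1}/s_k}<2$. For $k<K$, define

$$z_k=\nu_ku_{k+1}+s_k^2\Big[h\sum_{i<j}(u_{i,k}^Tu_k)u_{i,k}+\eta(A-\theta_kI)u_k\Big]\in\mathcal E. \tag{12}$$

We claim that $z_k\ne0$ and $z_k/|z_k|\in\mathcal C_k$. Write $e=e_k$ and $\phi=\phi_k$, and consider

$$\Psi(z)=|z-(e^Tz)e|\cos\phi-(e^Tz)\sin\phi=|z|\sin(\angle(z,e)-\phi).$$

This function is subadditive and positively homogeneous, and $\Psi(z)\le|z|$. The terms of (12) satisfy the following bounds.

- By (10), $\Psi(u_{k+1})\le\max(0,\phi_{k+1}+2\eta r_k-\phi)\le0.07h\phi$.
- Every $u_{i,k}$ has a positive coefficient, and $\Psi(u_{i,k})\le0$.
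- The vector $u_{1,k}=e$ has coefficient at least $h\cos\phi$, and $\Psi(e)=-\sin\phi$. Its contribution to the bracket is at most $-0.99h\phi$.
- The last term has length at most $\eta r_k+\eta\Delta\phi\le0.02h\phi$.

Since $s_k^2\ge1/4$,

$$\Psi(z_k)\le(0.14-0.97/4)h\phi<0,$$

which proves the claim.

Replace $u_k$ by $z_k/|z_k|$ for $k<K$, and replace $u_K$ by $e_K$. This defines a continuous self-map of a finite product of spherical caps, which is homeomorphic to a closed ball. By Brouwer's theorem, the map has a fixed point.

At the fixed point, $z_k$ is parallel to $u_k$. By (12), the component of $\nu_ku_{k+1}$ orthogonal to $u_k$ is then $-s_k^2g$. By (4), its component along $u_k$ is $\pm(1+\rho s_k(1-s_k))$. The sign is positive, because this factor is positive and $\angle(u_k,u_{k+1})<\pi/2$. Comparison with (3) shows that $w_{j,k}=\sqrt{s_k}\,u_k$ solves (2) on $[t_j,K]$.

*Step 4: The interval $[0,t_j]$.* For fixed $l$ and large $T$, all earlier directions at time $t_j-l$ lie in $\mathcal C_{t_j-l}$. Therefore

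$$B_{j,t_j-l}\to\eta A+\alpha f_jf_j^T,\qquad w_{j,t_j}\to f_j/\sqrt2.$$

Theorem 2, with $\mathcal V=\operatorname{span}(f_j)$, extends $w_j$ back to time zero with $|f_j^Tu_{j,0}|\to1$. This establishes (11). ∎

*Remark 1:* The norm of $\tau\sum_{j\le p}u_{j,k}u_{j,k}^T$ tends to $\tau$ at $k=0$ and to $p\tau$ at $k=k_T$. These are its smallest and largest possible values. Under the hypotheses of Theorem 3, the eigenvalue estimate [1, eq. (43)] behind (1) is therefore attained to within $\lambda_1$.

## V. DIVERGENCE ANALYSIS

We now let one more vector finish growing just as the others coalesce.

*Theorem 4:* There is an absolute constant $h_0>0$ with the following property. Suppose that

$$\frac1{m-1}\le\eta\tau\le h_0,$$

and put $p=\lceil1/(\eta\tau)\rceil$. Suppose also that some interval of length $\tau/5000$ contains $p+2$ eigenvalues of the pencil, as is always the case if $n>5000(p+1)$. Then, for every $\varepsilon>0$, the algorithm blows up from a set of $\varepsilon$-orthogonal starts of positive measure.

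*Proof:* First consider $F_B$ in the plane, with constant $B=\operatorname{diag}(a,b)$, $a\ge1$ and $0\le b\le1/2$. Let $X,Y$ be the squared coordinates, and put $s=X+Y$ and $Q=aX+bY$. Then

$$X'=X(as^2-Q-1)^2,\qquad Y'=Y(1+Q-bs^2)^2.$$

In the open region $\Omega=\{X>\max(Y,3)\}$,

$$as^2-Q-1\ge as^2-as-1\ge\max(5,\,1+as,\,s^2/2)\ge|1+Q-bs^2|.$$

Thus $\Omega$ is invariant, and every orbit in it tends to infinity.

For $(a,b)=(1,0)$, the point $(X,Y)=(0.8,0.2)$ is mapped to $(0.512,0.648)$, and then to a point with $X>0$ and $Y>1.48$. From then on, $Y$ does not decrease, and

$$s^2-X-1\ge X^2+Y^2-1\ge X^2+1.19.$$

Hence $X\to\infty$. Each step multiplies $X/Y$ by at least $X^4/(1+X)^2$, so the orbit enters $\Omega$ after finitely many steps. By continuity, there are $y\in\mathbb R^2$ with $0<|y|<1$ and $h_0\in(0,1/100]$ such that the orbit of $y$ tends to infinity whenever

$$1\le a\le1+2h_0,\qquad 0\le b\le h_0. \tag{13}$$

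Return to the pencil. Its eigenvalues lie in $(0,\tau)$, so the assertion about $n$ follows from the pigeonhole principle. Let $f_1,\dots,f_{p+2}$ be unit eigenvectors for clustered eigenvalues $\mu_1>\dots>\mu_{p+2}$. Since $p+1\le m$ and $(p-1)h<1$, we may choose $w_1,\dots,w_p$ by Theorem 3. For every fixed integer $l$,

$$B_{p+1,k_T+l}\to B^*:=\eta A+ph\,f_{p+1}f_{p+1}^T. \tag{14}$$

On $\mathcal V=\operatorname{span}(f_{p+1},f_{p+2})$, the matrix $B^*$ equals $\operatorname{diag}(ph+\eta\mu_{p+1},\,\eta\mu_{p+2})$, which satisfies (13).

Regard $y$ as an element of $\mathcal V$. Theorem 2 gives a start for $w_{p+1}$ in the open unit ball, with direction approaching $\mathcal V$, such that $w_{p+1,k_T}=y$. The orbit of $y$ under $F_{B^*}$ satisfies (5) after a finite number of steps independent of $T$. By (14), so does $w_{p+1}$ when $T$ is large.

The Gram matrix of the first $p+1$ initial directions tends to $I$. Fix a large $T$, and choose the remaining initial vectors of length $1/2$, orthogonal to these and to one another. The resulting start is $\varepsilon$-orthogonal, and all its lengths are less than one. These properties and the strict inequality (5) persist under small perturbations. ∎

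## VI. CONVERGENCE ANALYSIS

We next prove a sufficient condition of the same order. As in [5], the argument proceeds one vector at a time. Unstable limits are excluded by the method of [8].

*Theorem 5:* Apart from a null set of starts, every run with $0<s_{j,0}\le3/2$ and $\|B_{j,k}\|\le8/27$ for all $j,k$ succeeds. In particular, almost every start in the unit ball succeeds if

$$\eta[\lambda_1+(m-1)\tau]\le8/27.$$

*Proof:* By Theorem 1(a), the numbers $s_{j,k}$ are at most $3/2$ and bounded away from zero. Thus $\gamma$ in (3) is bounded away from zero, and $I/3\preceq I-\gamma B_{j,k}\preceq I$.

We show by induction that each $w_j$ converges to a unit eigenvector of $A$. If this holds for the earlier vectors, then $B_{j,k}\to B_j^*$. The limit has eigenvectors $v_i$ and eigenvalues $\eta(\lambda_i+n_i\tau)$, with integers $n_i\ge0$. These eigenvalues are distinct because $\tau>\lambda_1$.

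Fix $d<n$. Let $\xi_k$ be the length of the projection of $u_{j,k}$ onto the top $d$ eigenvectors of $B_j^*$. Multiplication by $I-\gamma B_j^*$ multiplies $\xi/\sqrt{1-\xi^2}$ by at most a fixed $\kappa\in(0,1)$. Therefore

$$\xi_{k+1}\le\Phi(\xi_k)+o(1),\qquad \Phi(\xi)=\frac{\kappa\xi}{\sqrt{1-(1-\kappa^2)\xi^2}}.$$

The function $\Phi$ is continuous and increasing, and $\Phi(\xi)<\xi$ on $(0,1)$. If $\xi_k\le\xi^*$ infinitely often for some $\xi^*\in(0,1)$, then this inequality eventually always holds. The upper limit $\bar\xi$ then satisfies $\bar\xi\le\Phi(\bar\xi)$, so $\bar\xi=0$. Hence $\xi_k$ tends to $0$ or $1$ for every $d$, and $u_{j,k}$ approaches a single eigenline. Its sign stabilizes because $u_{j,k}^Tu_{j,k+1}>0$.

It follows that $g\to0$. For $x_k=|w_{j,k}|$, equation (4) gives

$$x_{k+1}-1=(x_k-1)\big[1-\rho_kx_k^3(x_k+1)\big]+o(1).$$

Here $\rho_kx_k^3(x_k+1)$ is bounded away from zero and is at most $1.3$. Thus $x_k\to1$, which completes the induction.

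The run therefore converges to one of finitely many fixed points. There the Jacobian of (2) is block triangular, with diagonal blocks

$$(1+\rho_j)I-B_j^*-2\rho_jw_jw_j^T,\qquad \rho_j=w_j^TB_j^*w_j.$$

The eigenvalues of this block are $1-2\rho_j$ and the numbers $1+\rho_j-\beta$, where $\beta$ ranges over the other eigenvalues of $B_j^*$. All are positive. If every $\rho_j$ is the smallest eigenvalue of $B_j^*$, the run succeeds, since $\tau>\lambda_1$. Otherwise, the Jacobian has an eigenvalue greater than one.

We use the center-stable manifold theorem [9, Thm. III.7] in the following form. If a smooth local diffeomorphism has a fixed point with an eigenvalue of modulus greater than one, then the points whose forward orbits remain in a sufficiently small neighborhood of it lie on a submanifold of positive codimension. The map (2) is rational, and its Jacobian determinant is not identically zero, so preimages of null sets are null. The unsuccessful starts lie in a countable union of iterated preimages of these submanifolds.

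The last assertion follows from $\|B_{j,k}\|\le\eta[\lambda_1+(m-1)\tau]$. ∎

Theorems 4 and 5 together give the main result.

*Theorem 6:* There is an absolute constant $m_0$ such that, for all $n\ge m\ge m_0$, every positive definite pencil with distinct eigenvalues, every $\tau>\lambda_1$ and every $\varepsilon>0$,

$$\frac8{27m\tau}\le\eta^*(\varepsilon)\le\frac{10^4}{m\tau}.$$

If $n>5000m$, the upper bound improves to $1/((m-1)\tau)$.

*Proof:* The lower bound follows from Theorem 5. For the first upper bound, take $h=10^4/m$ in Theorem 4. For large $m$, we have $h\le h_0$ and $5000(p+1)\le m/2+10^4<n$. For the second, take $h=1/(m-1)$, so that $p+1=m$. ∎

*Remark 2:* The hypothesis $v_{n+1-j}^Tw_{j,0}\ne0$ in [1] removes only a null set and does not prevent the blow-up. For almost-everywhere convergence, the best constant that can replace $0.2$ in (1), uniformly in $m$ and the pencil, thus lies in $[8/27,1]$. This remains true when the starts are required to be $\varepsilon$-orthogonal.

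## VII. MULTIPLE EXTRACTION FROM NORMALIZED STARTS

The construction relies on short initial vectors. We now show that the barrier disappears when the lengths are controlled as well. Put $W_k=[w_{1,k},\dots,w_{m,k}]$ and $L=\lceil\log_2m\rceil$.

*Theorem 7:* There is an absolute constant $c_0>0$ such that, if $\tau\ge5\lambda_1$ and $\eta\tau\le c_0/(5L^2)$, the conditions

$$\tfrac47I\preceq W_k^TW_k\preceq4I,\qquad \max_j|s_{j,k}-1|\le c_0/L \tag{15}$$

are preserved by (2). Almost every start satisfying (15) succeeds.

*Proof:* All constants implicit in $O(\cdot)$ are absolute, and $c_0\le1/6$ will be chosen small. Assume (15) and omit the index $k$. Then

$$\|B_j\|\le\frac h5+\frac{4h}{1-c_0}\le5h\le\frac{c_0}L,$$

so Theorem 1(c) preserves the condition on the lengths.

Let $G=W^TW$, $S=\operatorname{diag}(s_j)$, $D=\operatorname{diag}(u_j^TB_ju_j/h)$ and $\tilde A=A/\tau$. Let $N$ be the strictly upper triangular part of $G$. The update is

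$$W'=W+h\big[WDS-\tilde AWS^2-WS^{-1}NS^2\big].$$

Repeated bisection of the index set expresses $N$ as a sum of $L$ matrices. Each consists of off-diagonal blocks of $G-I$ on disjoint rows and columns. Hence $\|N\|\le L\|G-I\|\le3L$, which is the classical bound for triangular truncation [10].

Write $N=(G-S)/2+J$, where $J=(N-N^T)/2$ is skew-symmetric. Replacing $S$ by $I$ in the update causes an error $O(c_0h)$. Terms of second order in $h$ are $O(h^2L^2)=O(c_0h)$. Therefore

$$W'=(I-h\tilde A)\,W\Big(I-\frac h2(G-I)\Big)(I+hD)\,e^{-hJ}+O(c_0h). \tag{16}$$

The matrix $e^{-hJ}$ is orthogonal, and $0\preceq\tilde A\preceq I/5$.

To bound $D$, let $E$ be the leading $j\times j$ block of $G-I$. Its spectrum lies in $[-3/7,3]$, so $E^2\preceq\frac97I+\frac{18}7E$. The last diagonal entry gives $\sum_{i<j}G_{ij}^2\le9/7+O(c_0)$. Thus

$$0\le D_{jj}\le\tfrac15+\tfrac97+O(c_0).$$

The singular values of $W(I-\frac h2(G-I))$ are $x(1-\frac h2(x^2-1))$, where $x$ runs over those of $W$. This function increases on $[0,2]$. By (16), the extreme singular values of $W'$ satisfy

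$$\sigma_{\max}(W')\le2\Big[1-h\Big(\frac32-\frac15-\frac97-O(c_0)\Big)\Big],$$

$$\sigma_{\min}(W')\ge\sqrt{\frac47}\Big[1+h\Big(\frac3{14}-\frac15-O(c_0)\Big)\Big].$$

Both inner parentheses equal $1/70-O(c_0)$, which is positive for small $c_0$. Hence (15) is preserved. Since $\|B_{j,k}\|\le c_0\le8/27$ at all times, Theorem 5 applies. ∎

*Remark 3:* The conditions (15) hold in a neighborhood of every orthonormal start. For $\tau\ge5\lambda_1$ and large $m$, rescaling nearly orthogonal initial vectors to approximately unit length therefore raises the safe learning rate by a factor of order at least $m/\log^2m$. No further normalization is needed during the run.

## VIII. CONCLUSION

For the deterministic GDM algorithm with simultaneous updates and large $m$, the learning-rate order $1/(m\tau)$ cannot be improved by making the initial directions nearly orthogonal. Short vectors can join a moving cluster one by one until the inflation matrix is essentially as large as possible. For $\tau\ge5\lambda_1$, controlling the initial lengths as well permits the order $1/(\tau\log^2m)$.

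The divergent starts form a set of positive measure, but we have not estimated that measure or shown that the set contains exactly orthogonal starts. The best constant in $[8/27,1]$ and the optimal rate for normalized starts are also not determined here.
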